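\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \hfill\rule{0.5em}{0.5em}\par\medskip}
\newcommand{\sect}[1]{\par\vspace{6mm}\refstepcounter{section}{\bfseries\thesection. #1.}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\HH{\mathfrak{H}}
\def\var{\mathrm{Var}}
\def\bft{{\bf t}}

\begin{document}

\begin{center}
{\bf A ZERO--ONE LAW AND THE EXACT MAXIMUM LIKELIHOOD\\
ESTIMATOR FOR DRIFT FRACTIONAL BROWNIAN MOTION\\
WITH IMPERFECTLY OBSERVED INCREMENTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The increments of a drift fractional Brownian motion over $N$ steps of fixed length pass through an arbitrary fixed, known, memoryless channel. For instance, they may be rounded, censored, erased or reduced modulo one. Assume that the channel is not invertible and leaves some Fisher information on the drift. We prove that the surviving fraction of this information tends to $1$ if $H>1/2$ and to $0$ if $H<1/2$. In the second case the optimal rate drops from $N^{H-1}$ to $N^{-1/2}$, however slight the loss. At an identifiable interior point of a compact parameter box, with nonsingular information, the exact maximum likelihood estimator is strongly consistent, asymptotically normal and efficient. We prove this for the drift alone when $H>1/2$, and jointly for the drift, scale and Hurst parameter when the box lies in $\{H<1/2\}$.
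\end{abstract}

\sect{Introduction}
Fractional Brownian motion is the standard model for signals whose increments are correlated over long ranges, positively when the Hurst parameter $H$ exceeds $1/2$ and negatively when $H<1/2$. In applications the increments are seldom recorded exactly. Returns are rounded or capped, measurements go missing, and the phase of an oscillator is known only modulo one cycle. We ask what such losses do to estimation in the model
\begin{equation}
Y_t=\mu t+\sigma B^H_t,\qquad \EE(B^H_tB^H_s)=\tfrac12\left(|t|^{2H}+|s|^{2H}-|t-s|^{2H}\right).
\end{equation}
Write $\theta=(\mu,\sigma,H)$. The time step is fixed, and by self-similarity we take it to be $1$. When ${\bf Y}=(Y_1,\dots,Y_N)'$ is observed, the exact maximum likelihood estimator of the drift, studied by Hu, Xiao and Zhang \cite{hxz}, is
\begin{equation}\label{full}
\hat\mu^*_N=\frac{\bft'\Gamma_H^{-1}{\bf Y}}{\bft'\Gamma_H^{-1}\bft},\qquad
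\var(\hat\mu_N^*)=\frac1{i_N^*},\qquad i_N^*=\frac{\bft'\Gamma_H^{-1}\bft}{\sigma^2}.
\end{equation}
Here $\bft=(1,\dots,N)'$ and $\Gamma_H$ is the covariance matrix of $(B^H_1,\dots,B^H_N)$. The Fisher information $i_N^*$ is of order $N^{2-2H}$ (see \cite{adenstedt}).

We assume instead that the increments $X_k=Y_k-Y_{k-1}$ are seen only through
\begin{equation}
Z_k=\Phi(X_k,\omega_k),\qquad k=1,\dots,N.
\end{equation}
The $\omega_k$ are independent standard normal variables, independent of $B^H$. The \emph{channel} $\Phi$ is a known Borel map into a Polish space, and does not depend on $N$. Every Markov kernel has this form, and no smoothness is assumed. Let $i_N$ be the Fisher information on $\mu$ in $(Z_1,\dots,Z_N)$. We call the channel \emph{lossy} if no Borel map $\Psi$ satisfies $\Psi(\Phi(x,y))=x$ for almost every $(x,y)$. We call it \emph{informative} at $\theta$ if $i_m>0$ for some $m$. These conditions exclude only the trivial cases $i_N\equiv i_N^*$ and $i_N\equiv0$. Our first result is that, for every lossy informative channel,
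\begin{equation}\label{law}
\lim_{N\to\infty}\frac{i_N}{i_N^*}=
\begin{cases}1,&H>1/2,\\ 0,&H<1/2.\end{cases}
\end{equation}
For $H=1/2$ the ratio is the constant $1-\EE\,\var(X_1|Z_1)/\sigma^2\in(0,1)$. For $H<1/2$ we show more precisely that $i_N/N$ has a finite positive limit. Thus the fast rate of (\ref{full}) survives only if the increments can be recovered exactly.

Our second result is the asymptotic theory of the exact maximum likelihood estimator, under the identifiability and nonsingularity condition (I) of Section 3. For $H>1/2$, with $\sigma$ and $H$ known, it is asymptotically equivalent to $\hat\mu_N^*$. For $H<1/2$ and any lossy channel, the model is locally asymptotically normal in all three parameters and the estimator is efficient.

Likelihood theory for Gaussian observations is well developed (see \cite{dahlhaus}, \cite{lrr}). The joint theory with unknown mean in \cite{tyz} covers the channel that adds Gaussian noise. The recent paper \cite{sv} proves local asymptotic normality for a fractional stochastic volatility model with non-Gaussian noise. For general channels the available theory is that of hidden Markov models \cite{brr}, which does not apply to fractional noise. The case $H>1/2$ of (\ref{law}) is the easier one. It rests on the reduction principle of \cite{dt}, which also explains why robust location estimators do as well as the sample mean under long memory \cite{beran}.

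For $H<1/2$ it is known that nonlinear transformations typically destroy antipersistence \cite{dg}. This shows that averages converge slowly. It does not rule out an estimator that first reconstructs the lost information from the whole record, and such a reconstruction is possible for the planar Gaussian free field observed modulo one at low temperature \cite{gs}. We rule it out by subtracting from the Gaussian score terms that the channel cannot see, chosen to cancel its long memory up to a high order of Wiener chaos. This is in the spirit of the non-gradient method \cite{varadhan}. Local asymptotic normality is then obtained by cutting the process at a random place, an idea related to the comparison of boundary conditions in \cite{blp}. The passage to the estimator follows the scheme of \cite{ih}.

We now fix notation. For a finite set $A$ of integers write $X_A=(X_k)_{k\in A}$, and similarly $Z_A$. Let $P_*$ be a reference law under which the $X_k$ are independent standard Cauchy variables. Let $\ell_{A,\theta}$ be the Gaussian density of $X_A$ divided by its density under $P_*$. The exact likelihood is
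\[
p_{A,\theta}(z)=\EE_*[\ell_{A,\theta}(X_A)\,|\,Z_A=z],
\]
computed with a regular conditional distribution. It is positive and smooth in $\theta$, because $\ell_{A,\theta}$ and its derivatives are bounded, locally uniformly in $\theta$. The score $S_A=\nabla_\theta\log p_{A,\theta}(Z_A)$ is the conditional expectation, given $Z_A$, of the Gaussian score. In particular $S_A=\EE[S_B|Z_A]$ for $A\subset B$. On $p$ and $S$, the subscript $N$ stands for $A=\{1,\dots,N\}$. We put $I_N=\EE[S_NS_N']$, and write $S_N^*=i_N^*(\hat\mu^*_N-\mu)$ for the Gaussian drift score. Given a compact parameter set $\Theta$, the estimator is any measurable choice of
\begin{equation}
\hat\theta_N\in\mathop{\rm argmax}_{\vartheta\in\Theta}\ p_{N,\vartheta}(Z_1,\dots,Z_N).
\end{equation}

Section 2 proves (\ref{law}). Section 3 gives strong consistency and rates, and Section 4 gives the limit theorems. Section 5 contains examples.

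\sect{Information}
Extend all sequences to $k\in\ZZ$. Put $\xi_k=X_k-\mu$ and $r(n)=\EE[\xi_0\xi_n]$. Let $\HH$ be the Gaussian Hilbert space spanned by all $\xi_k$ and $\omega_k$, and let $\HH_A$ be the span of those with $k\in A$. Constants $c,C>0$ may change from line to line. They may depend on $\Phi$, and they are uniform for $\theta$ in compact sets that avoid $H=1/2$.

Vectors $\alpha_k$ in a Hilbert space have \emph{Bessel bound} $\beta$ if $\|\sum b_k\alpha_k\|^2\le\beta|b|^2$ for all finitely supported $b$, where $|b|$ is the $\ell^2$ norm. We simply call them Bessel if $\beta\le C$. A stationary sequence with bounded spectral density is Bessel. Subspaces $E_k$ have Bessel bound $\beta$ if every choice of unit vectors $\alpha_k\in E_k$ does. Expanding in an orthonormal basis of a second Hilbert space $\mathfrak K$ gives
\begin{equation}\label{tensor}
\Big\|\sum_k\alpha_k\otimes h_k\Big\|^2\le\beta\sum_k\|h_k\|^2,\qquad h_k\in\mathfrak K.
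\end{equation}
The next lemma uses Meyer's inequalities in the manner of \cite{nn}.

\begin{lemma}\label{meyer}
Let $M\ge1$ and $2\le p<\infty$. Let $E_k\subset\HH$ be finitely many subspaces of finite dimension such that the $E_k^{\otimes M}$ have Bessel bound $\beta$. If $F_k\in L^p$ is a function of the variables in $E_k$ and has no chaos component of order less than $M$, then
\[
\Big\|\sum_kF_k\Big\|_p^2\le C_{p,M}\,\beta\sum_k\|F_k\|_p^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal R=D^M(-\mathcal L)^{-M/2}$, where $D$ is the Malliavin derivative and $\mathcal L$ is the Ornstein--Uhlenbeck generator. By Meyer's inequalities and the $L^p$ Poincar\'e inequality \cite[Section 1.5]{nualart}, the norms $\|F\|_p$ and $\|\mathcal RF\|_p$ are equivalent on variables with no chaos component of order less than $M$. Since $\mathcal RF_k$ takes values in $E_k^{\otimes M}$, we have $\|\sum\mathcal RF_k\|^2\le\beta\sum\|\mathcal RF_k\|^2$ almost surely. Now take $L^{p/2}$ norms.
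\end{proof}

We shall use two Bessel bounds.
\begin{itemize}
\item[(B1)] If $H>1/2$, the spaces $\HH_{(k,k+m]}^{\otimes M}$, $0\le k<N$, have Bessel bound $C_{m,M}\sum_{n=1}^Nn^{M(2H-2)}$.
\item[(B2)] If $H<1/2$ and the finite sets $A_j$ are disjoint, the spaces $\HH_{A_j}$ have Bessel bound $2$.
\end{itemize}
For (B1), the product of the projections on $\HH_{(k,k+m]}$ and $\HH_{(l,l+m]}$ has norm at most $C_m(1+|k-l|)^{2H-2}$. Tensoring raises this norm to the power $M$, and Schur's test applies. For (B2), we have $r(n)<0$ for $n\ne0$ and $\sum_nr(n)=0$. Hence
\[
\var\Big(\sum_kb_k\xi_k\Big)=\sum_{k<l}|r(k-l)|(b_k-b_l)^2,
\]
and each pair $\{k,l\}$ meets at most two of the sets $A_j$.

\begin{theorem}\label{long}
Let $H>1/2$ and let the channel be informative at $\theta$. Then $\EE\,\var(Y_N|Z_1,\dots,Z_N)=o(N^{2H})$ and $i_N/i_N^*\to1$.
\end{theorem}

\begin{proof}
Choose $m$ with $i_m>0$. Let $g=\EE[S_m^*|Z_1,\dots,Z_m]/i_m$, and let $g_k$ be its shift by $k$. The first chaos component of $g$ has the form $\sum_{i=1}^m(c_i\xi_i+d_i\omega_i)$. Since $\EE[S_m^*\xi_i]=1$ for $1\le i\le m$, we have $\sum c_i=\EE[gS_m^*]=1$. Lemma \ref{meyer} and (B1), with $M=2$, control the higher components. Thus
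\[
\Big\|\sum_{k=0}^{N-m}g_k-\sigma B^H_N\Big\|_2^2=O\Big(N\sum_{n=1}^Nn^{4H-4}\Big)=o(N^{2H}).
\]
This proves the first assertion.

By \cite{nvv}, the closed span of $(B^H_t)_{0\le t\le1}$ contains a variable $\Xi$ with $\EE[\Xi B^H_t]=t$ on $[0,1]$. Let $\Xi_N$ be the same linear functional of the process $N^{-H}B^H_{Nt}$. Comparing covariances shows that $\sigma N^{H-1}S_N^*$ is the projection of $\Xi_N$ on the span of $B^H_1,\dots,B^H_N$. Approximate $\Xi$ within $\epsilon$ by a finite combination of values $B^H_t$. Then $\sigma N^{H-1}S_N^*$ is within $\epsilon+o(1)$ in $L^2$ of the same combination of the $N^{-H}B^H_{\lfloor Nt\rfloor}$. It follows that $\sigma^2N^{2H-2}i_N^*\to\EE\,\Xi^2>0$. By the first assertion it also follows that
\[
i_N^*-i_N=\EE\,\var(S_N^*|Z_1,\dots,Z_N)=o(N^{2-2H}).
\]
\end{proof}

For the rest of this section $H<1/2$ and the channel is lossy. We have $r(n)=\frac1{2\pi}\int_{-\pi}^\pi e^{in\lambda}f(\lambda)\,d\lambda$, where (see \cite[Section 7.2]{st})
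\[
f(\lambda)=2\sigma^2\Gamma(2H+1)\sin(\pi H)(1-\cos\lambda)\sum_{j\in\ZZ}|\lambda+2\pi j|^{-2H-1}.
\]
On $[-\pi,\pi]$ this gives $f\asymp|\lambda|^{1-2H}$, $|\partial_\lambda f|\le C|\lambda|^{-2H}$ and $|\nabla_\theta\log f|\le C(1+|\log|\lambda||)$. In particular $(\xi_k)$ is Bessel and $1/f$ is integrable. Under the spectral isometry $\xi_k\leftrightarrow e^{ik\lambda}$, let $W_k$ correspond to $e^{ik\lambda}/f$. Then
\begin{equation}\label{dual}
\EE[W_k\xi_l]=\delta_{kl},\qquad \EE[W_kW_l]=a(k-l),\qquad |a(n)|\le C(1+|n|)^{-2H}.
\end{equation}
Here $a(n)$ is the $n$th Fourier coefficient of $1/f$. The bound follows by splitting the integral at $|\lambda|=1/|n|$ and integrating by parts. Put $W(b)=\sum b_kW_k$ and $a(b,\bar b)=\sum b_k\bar b_l\,a(k-l)$. By the Cameron--Martin formula, translating $\xi$ by a finitely supported $b$ multiplies its law by
\begin{equation}\label{cm}
\exp\big(W(b)-\tfrac12a(b,b)\big).
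\end{equation}
So $W_k$ is the score for the mean of $X_k$. The long memory of $(W_k)$ is the source of the fast rate in (\ref{full}).

For $k\ge1$ let $\eta_k=\EE[\xi_k|\xi_i,\ i\le0]$. The moving average representation of $B^H$ bounds its variance by $C\int_{k-1}^\infty x^{2H-3}dx$ for $k\ge2$. Therefore
\begin{equation}\label{pred}
\var(\eta_k)\le Ck^{2H-2},\qquad k\ge1 .
\end{equation}

The following lemma is the main step. It says that the channel removes the long memory of the score.

\begin{lemma}\label{key}
Let $(\zeta_k)$ be either $(\xi_k)_{k\in\ZZ}$ or $(\xi_k-\eta_k)_{k\ge1}$, and let $\nu_k$ be real numbers. In this lemma put $X_k=\nu_k+\zeta_k$ and $Z=(\Phi(X_k,\omega_k))_k$. Fix $R_0>0$. For each $k$ with $|\nu_k|\le R_0$ there is a function $U_k$ of $(\zeta_k,W_k,\omega_k)$ such that
\[
\EE[U_k|Z]=\EE[W_k|Z],\qquad \Big\|\sum_kb_kU_k\Big\|_p\le C_{p,R_0}|b|\quad(2\le p<\infty)
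\]
for every $b$ supported on finitely many such indices.
\end{lemma}

\begin{proof}
\emph{Step 1. A perturbation that the channel does not see.} Let $X^R$ be uniform on $[-R,R]$ and independent of a standard normal $\omega$. Put $\Psi_R(z)=\EE[X^R|\Phi(X^R,\omega)=z]$. If $\Psi_R(\Phi(X^R,\omega))=X^R$ almost surely for every integer $R$, then $\limsup_R\Psi_R$ inverts the channel. So this fails for some $R$, which we fix. The bounded function
\[
\psi(x,y)=\big(x-\Psi_R(\Phi(x,y))\big)1_{\{|x|\le R\}}
\]
satisfies
\begin{equation}\label{null}
\int\EE\big[\psi(x,\omega)\,g(\Phi(x,\omega))\big]dx=0\quad\hbox{for all bounded Borel }g.
\end{equation}
The entire function $\hat\psi(s)=\int e^{sx}\,\EE\psi(x,\omega)\,dx$ has $\hat\psi(0)=0$ and
\[
\hat\psi'(0)=2R\,\EE\,\var\big(X^R\,|\,\Phi(X^R,\omega)\big)>0 .
\]

\emph{Step 2. Variables with zero conditional mean.} In both cases $(\zeta_k)$ is Bessel, $W_k$ lies in its closed span, and $\EE[W_k\zeta_l]=\delta_{kl}$. In the second case this holds because $W_k$, $k\ge1$, is orthogonal to $(\xi_i)_{i\le0}$. Put $v=1/a(0)$ and $\hat X_k=X_k-vW_k$. Within the closed span of $\zeta$, the closed span of $(\zeta_l)_{l\ne k}$ is the orthogonal complement of $W_k$. Hence, given $(\zeta_l,\omega_l)_{l\ne k}$, the law of $X_k$ is $\mathcal N(\hat X_k,v)$.

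The variance $\tau_k^2$ of $\hat X_k$ lies in $[c,C]$. Indeed, the covariance of $\hat X_k$ and $W_{k+n}$ is $-va(n)$ for $n\ge1$, and $\sup_{n\ge1}|a(n)|\ge c$ because $f$ is not constant. Write $\varphi_v$ for the $\mathcal N(0,v)$ density. For a bounded function $G$ supported in $[-1,1]$, define the bounded variable
\[
V_k=\frac{\psi(X_k,\omega_k)\,G(\hat X_k)}{\varphi_v(X_k-\hat X_k)} .
\]
Conditioning on $(\zeta_l,\omega_l)_{l\ne k}$ and using (\ref{null}), we get $\EE[V_k|Z]=0$.

\emph{Step 3. The choice of $G$.} Fix an integer $M$ with $2HM>1$ on the parameter set. Call a tensor product of the letters $\zeta_k,W_k,\omega_k$ a \emph{word}. The kernel of the $n$th chaos component of $V_k$ is a combination of words of length $n$. By the Cameron--Martin formula, the coefficient of $W_k^{\otimes n}$ equals the coefficient of $s^n$ in $\mathcal V(s)$, the mean of $V_k$ when $W_k$ is replaced by $W_k+s$ and $X_k,\omega_k$ are left unchanged. This replacement turns $\hat X_k$ into $\hat X_k-vs$. Since $\varphi_v(x)/\varphi_v(x+vs)=e^{sx+vs^2/2}$, conditioning on $\hat X_k$ gives
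\begin{align*}
\mathcal V(s)&=\hat\psi(s)\,e^{vs^2/2}\,\EE\big[G(\hat X_k-vs)e^{-s\hat X_k}\big]\\
&=\hat\psi(s)\,e^{q(s)}\int G(x)\varphi_{\tau_k^2}(x-\nu_k)\,e^{-\gamma sx}\,dx,
\end{align*}
where $\gamma=1+v/\tau_k^2$ and $q(s)=v\nu_ks/\tau_k^2-\gamma vs^2/2$.

By Step 1 the function $se^{-q(s)}/\hat\psi(s)$ is analytic at $0$. We make the last integral agree with it up to order $s^{M-1}$. This prescribes the moments of orders $0,\dots,M-1$ of $G(x)\varphi_{\tau_k^2}(x-\nu_k)$. We take this product to be, on $[-1,1]$, the unique polynomial of degree less than $M$ with those moments. Then $G$ depends continuously on $(\nu_k,v,\tau_k)$, $|V_k|\le C$, and $\mathcal V(s)=s+O(s^{M+1})$.

Put $U_k=W_k-V_k$. It is centered, it has the required conditional mean, and its expansion contains none of the words $W_k^{\otimes n}$ with $1\le n\le M$.

\emph{Step 4. The bound.} Since $\tau_k\ge c$, the Gram matrices of the three letters are uniformly invertible. So the word coefficients of a tensor of order $n$ are at most $C_n$ times its norm. As $k$ varies, a word containing $\zeta_k$ or $\omega_k$ is Bessel by (\ref{tensor}). The word $W_k^{\otimes M}$ is Bessel because $\sum_n|a(n)|^M<\infty$. Hence the spaces ${\rm span}(\zeta_k,W_k,\omega_k)^{\otimes M}$ are Bessel, and Lemma \ref{meyer} bounds the part of $\sum b_kU_k$ of order at least $M$. The lower orders contain only Bessel words. This bounds them in $L^2$, and hypercontractivity bounds them in $L^p$.
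\end{proof}

Differentiating (\ref{cm}) along a segment and applying the lemma, we obtain
\begin{equation}\label{lip}
|\EE_{\nu+b}\,\chi(Z)-\EE_\nu\,\chi(Z)|\le C|b|\,\|\chi\|_\infty
\end{equation}
for finitely supported $b$, provided $|\nu_k|$ and $|\nu_k+b_k|$ are at most $R_0$ on the support of $b$. We now return to $X_k=\mu+\xi_k$.

\begin{theorem}\label{rough}
Let $H<1/2$ and let the channel be lossy. Then, for all $N,m\ge1$ and $2\le p<\infty$,
\[
\|S_N\|_p\le C_p\sqrt N\qquad\hbox{and}\qquad I_N\ge c\lfloor N/m\rfloor I_m .
\]
In particular $i_N\le CN$ and $i_N/i_N^*\to0$. Moreover $\var\big(\EE[Y_N|Z_k,\ k\in\ZZ]\big)=o(N^{2H})$.
\end{theorem}

\begin{proof}
Let $\partial$ be $\partial_\sigma$ or $\partial_H$, and let $\dot\xi_k\in\HH$ correspond to $\frac12e^{ik\lambda}\partial\log f$. This sequence has bounded spectral density. If $\Sigma$ is the covariance matrix of $\xi_A$, then
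\[
\EE[W_A|\xi_A]=\Sigma^{-1}\xi_A,\qquad \EE[\dot\xi_A|\xi_A]=\tfrac12(\partial\Sigma)\Sigma^{-1}\xi_A .
\]
Thus the Gaussian scores of $X_A$ are the conditional expectations of $\sum_AW_k$ and of $\sum_A(\dot\xi_kW_k-\EE[\dot\xi_kW_k])$. Let ${\bf U}_k\in\RR^3$ consist of $U_k$ and these two centered products. By Lemma \ref{key}, (\ref{tensor}) and hypercontractivity,
\begin{equation}\label{score}
S_A=\EE\Big[\sum_{k\in A}{\bf U}_k\,\Big|\,Z_A\Big],\qquad \Big\|\sum_{k\in A}{\bf U}_k\Big\|_p\le C_p\sqrt{|A|}.
\end{equation}
This proves the upper bound.

Next take $n=\lfloor N/m\rfloor$ disjoint intervals $A_j\subset[1,N]$ of length $m$. By (B2) and Lemma \ref{meyer}, every vector $x$ satisfies
\[
n\,x'I_mx=\EE\Big[x'S_N\sum_jx'S_{A_j}\Big]\le(x'I_Nx)^{1/2}(Cn\,x'I_mx)^{1/2},
\]
which is the lower bound.

Finally, $Y_N-\mu N=W(b)$ with $b=r*1_{[1,N]}\in\ell^1$. By Lemma \ref{key} and a passage to the limit, the variance of its conditional mean is at most
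\[
C|b|^2\le C\int_0^\pi\lambda^{2-4H}\min(N,1/\lambda)^2\,d\lambda=O(N^{4H-1}+\log N)=o(N^{2H}).
\]
\end{proof}

Theorems \ref{long} and \ref{rough} prove (\ref{law}). They also show that the fraction of the variance of $Y_N$ explained by the record obeys the same zero--one law. When $H<1/2$, the van Trees inequality shows that no estimator has mean square error $o(1/N)$ uniformly on an interval of drifts.

\sect{Consistency}
We work in one of two settings.
\begin{itemize}
\item[(a)] $H>1/2$ and $\sigma$ are known, $\Theta$ is a compact interval of drifts, and $\kappa_N=\sqrt{i_N^*}\asymp N^{1-H}$.
\item[(b)] The channel is lossy, $\Theta$ is a compact box in $\RR\times(0,\infty)\times(0,1/2)$, and $\kappa_N=\sqrt N$.
\end{itemize}
In (b) some coordinates may be treated as known. From now on $\theta$, $S_N$ and $I_N$ refer only to the unknown coordinates. The true value $\theta$ is an interior point of $\Theta$. For the estimator we assume the following.
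\begin{itemize}
\item[(I)] No other point of $\Theta$ gives the sequence $(Z_k)$ the same law as $\theta$, and $I_m(\theta)$ is nonsingular for some $m$.
\end{itemize}
Write $\Lambda_N(u)=p_{N,\theta+u/\kappa_N}/p_{N,\theta}$ for $u\in\kappa_N(\Theta-\theta)$. In this section constants may depend on $\theta$.

\begin{theorem}\label{cons}
Assume (I), in setting (a) or (b). For every $p$, all large $N$ and all $t>0$,
\[
P_\theta\big(\kappa_N|\hat\theta_N-\theta|\ge t\big)\le C_pt^{-p}.
\]
Consequently $\hat\theta_N\to\theta$ almost surely and in every $L^p$.
\end{theorem}

\begin{proof}
After enlarging $m$, there is a bounded vector-valued function $g$ of $(Z_1,\dots,Z_m)$ such that
\[
|\EE_\vartheta g-\EE_\theta g|\ge c_0|\vartheta-\theta|,\qquad\vartheta\in\Theta .
\]
Indeed, the mean of $S_m(\theta)$ truncated at a high level has nonsingular Jacobian at $\theta$, which gives the inequality near $\theta$. By (I) and compactness, finitely many indicators of cylinder sets separate $\theta$ from the rest of $\Theta$.

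Let $\bar g$ be the average of $g$ over $\lfloor N/m\rfloor$ consecutive blocks. Under $P_\vartheta$, uniformly in $\vartheta\in\Theta$,
\begin{equation}\label{mom}
\kappa_N\|\bar g-\EE_\vartheta g\|_p\le C_p,\qquad \|S_N(\vartheta)\|_p\le C_p\kappa_N .
\end{equation}
The first bound is Lemma \ref{meyer} with $M=1$, together with (B1) or (B2). The second is Jensen's inequality in (a) and Theorem \ref{rough} in (b).

Let $t\ge4$ and $\Omega_t=\{\kappa_N|\bar g-\EE_\theta g|\le c_0t/4\}$. By (\ref{mom}),
\[
P_\theta(\Omega_t^c)\le C_pt^{-p},\qquad P_{\theta+u/\kappa_N}(\Omega_t)\le C_p|u|^{-p}\quad\hbox{for }|u|\ge t/2 .
\]
On a unit cube $Q$ of dimension at most $3$, Sobolev's inequality for $\Lambda_N^{1/4}$ gives
\[
\sup_Q\Lambda_N\le C\int_Q\Lambda_N\big(1+|\nabla\log\Lambda_N|^4\big)\,du .
\]
Cover the part of $\kappa_N(\Theta-\theta)$ where $|u|\ge t$ by unit cubes inside this box, with bounded overlap. A change of measure, the Cauchy--Schwarz inequality and (\ref{mom}) yield, for $p>6$,
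\[
\EE_\theta\Big[1_{\Omega_t}\sup_{|u|\ge t}\Lambda_N(u)\Big]\le C_p\int_{|u|\ge t/2}|u|^{-p/2}du\le C_pt^{3-p/2}.
\]
At a maximizer $\Lambda_N\ge\Lambda_N(0)=1$. Since $p$ is arbitrary, the tail bound follows. Taking $t=\epsilon\kappa_N$ and $p$ large, we get almost sure convergence from the Borel--Cantelli lemma.
\end{proof}

\sect{Asymptotics}
The model is locally asymptotically normal at $\theta$ if, for every $u$, under $P_\theta$,
\begin{equation}\label{lan}
\log\Lambda_N(u)=u'\Delta_N-\tfrac12u'Ju+o_P(1),\qquad \Delta_N=S_N/\kappa_N\xrightarrow{\ d\ }\mathcal N(0,J).
\end{equation}
If (I) holds and $J$ is nonsingular, then (\ref{lan}) implies
\begin{equation}\label{eff}
\kappa_N(\hat\theta_N-\theta)=J^{-1}\Delta_N+o_P(1)\xrightarrow{\ d\ }\mathcal N(0,J^{-1}),
\end{equation}
with convergence of all moments. To see this, note that (\ref{mom}) bounds $\EE\int_Q|\nabla\Lambda_N^{1/4}|^4du$ on each cube. By Morrey's inequality $\Lambda_N^{1/4}$ is tight in $C(Q)$, so (\ref{lan}) holds uniformly on compact sets of $u$. The maximizer is tight by Theorem \ref{cons}, and hence is within $o_P(1)$ of the maximizer of the quadratic. The same theorem gives uniform integrability. Together, (\ref{lan}) and (\ref{eff}) say that $\hat\theta_N$ is regular and attains the bound in H\'ajek's convolution theorem.

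\begin{theorem}
In setting (a), under (I), both (\ref{lan}) and (\ref{eff}) hold with $J=1$. The estimator $\hat\mu_N$ based on $Z_1,\dots,Z_N$ satisfies
\[
N^{1-H}(\hat\mu_N-\hat\mu_N^*)\to0\quad\hbox{in probability}.
\]
\end{theorem}

\begin{proof}
The variable $\Delta_N^*=S_N^*/\kappa_N=\kappa_N(\hat\mu_N^*-\mu)$ is standard normal. By Theorem \ref{long}, $\EE(\Delta_N^*-\Delta_N)^2=1-i_N/i_N^*\to0$. The Gaussian likelihood ratio $\Lambda_N^*=\exp(u\Delta_N^*-u^2/2)$ is uniformly integrable and differs by $o_P(1)$ from a function of the data. Truncation then shows that its conditional expectation $\Lambda_N(u)$ satisfies $\EE|\Lambda_N(u)-\Lambda_N^*|\to0$. This gives (\ref{lan}), and (\ref{eff}) gives the rest.
\end{proof}

We now turn to the main case.

\begin{theorem}\label{main}
In setting (b), $I_N/N$ converges uniformly on $\Theta$ to a continuous matrix function $J$, and (\ref{lan}) holds with $J=J(\theta)$ at every interior point. The matrix $J(\theta)$ is nonsingular if and only if some $I_m(\theta)$ is. Under (I), the expansion (\ref{eff}) holds, and in particular
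\[
\sqrt N(\hat\theta_N-\theta)\xrightarrow{\ d\ }\mathcal N\big(0,J(\theta)^{-1}\big).
\]
\end{theorem}

The proof needs three lemmas, all in setting (b). We write $\delta(n)$ for any function of the form $C\exp(-c(\log n)^{1/4})$. Note that $\sum_{i\ge0}\delta(2^iL)\to0$ as $L\to\infty$. Let $P^{(j)}$ be the law obtained by making $(X_k)_{k\le j}$ and $(X_k)_{k>j}$ independent, while keeping the law of each. The first lemma says that a cut at a random place cannot be detected.

\begin{lemma}\label{cut}
Let $\chi$ be a function of $(X_k,\omega_k)_{k\le0}$ and of finitely many $Z_k$, with $|\chi|\le1$. Then
\[
\Big|\EE\chi-\frac1K\sum_{j=1}^K\EE^{(j)}\chi\Big|\le\delta(K).
\]
\end{lemma}

\begin{proof}
We may assume that $K$ is large. Put $d=\lceil\exp((\log K)^{1/4})\rceil$. For $k>j$ let $\eta^j_k=\EE[\xi_k|\xi_i,\ i\le j]$. Let the sequences $\bar\eta^j$ be copies of the $\eta^j$, jointly independent of $(\xi,\omega)$. Put $b^j_k=\bar\eta^j_k-\eta^j_k$ for $k>j$, and $b^j_k=0$ otherwise. Then $X+b^j$ has law $P^{(j)}$.

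Let $\Omega^j$ be the event that
\[
|b^j_{j+k}|\le k^{H-1}\log d\quad(1\le k\le d),\qquad \sum_{k>j+d}\big(|\eta^j_k|^2+|\bar\eta^j_k|^2\big)\le d^{H-1/2}.
\]
By (\ref{pred}), Gaussian tail bounds and Markov's inequality, its complement has probability at most $Cd^{H-1/2}$. Let $\tilde b^j=b^j1_{(j,j+d]}1_{\Omega^j}$.

Condition on $(\xi_i,\omega_i)_{i\le j}$ and $\bar\eta^j$. For $k>j$, both $X+b^j$ and $X+\tilde b^j$ then equal $\xi-\eta^j$ plus a deterministic mean. On $\Omega^j$ the two means differ only for $k>j+d$. There they are within $1$ of $\mu$, and their $\ell^2$ distance is at most $Cd^{-c}$. Only finitely many coordinates affect $\chi$, so (\ref{lip}) applies. Regarding $\chi$ as a function of $X$ and suppressing $\omega$, we get
\begin{equation}\label{far}
|\EE^{(j)}\chi-\EE\chi(X+\tilde b^j)|\le Cd^{-c}.
\end{equation}

Under the same conditioning, the Cameron--Martin formula gives
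\[
\EE\chi(X+\tilde b^j)=\EE[\rho_j\chi(X)],\qquad \rho_j=\exp\big(W(\tilde b^j)-\tfrac12a(\tilde b^j,\tilde b^j)\big),\qquad\EE\rho_j=1 .
\]
This identity holds for any nonnegative functional in place of $\chi$, including one that depends on the copies $\bar\eta^i$. If $i\le j$, translation by $\tilde b^j$ leaves $\tilde b^i$ unchanged and adds $a(\tilde b^i,\tilde b^j)$ to $W(\tilde b^i)$. Therefore
\[
\EE[\rho_i\rho_j]=\EE\big[\rho_i\exp a(\tilde b^i,\tilde b^j)\big].
\]
Since $\sum_{l=1}^kl^{H-1}(1+k-l)^{-2H}\le Ck^{-H}$, it follows from (\ref{dual}) that $a(\tilde b^j,\tilde b^j)\le C\log^3d$. By the Cauchy--Schwarz inequality the same bound holds for $|a(\tilde b^i,\tilde b^j)|$. If $|i-j|\ge\sqrt K$, then (\ref{dual}) gives the better bound $C(d\log d)^2K^{-H}\le CK^{-H/2}$. Hence
\[
\EE\Big(\frac1K\sum_{j=1}^K\rho_j-1\Big)^2\le CK^{-1/2}e^{C\log^3d}+CK^{-H/2}\le CK^{-H/2}.
\]
Together with (\ref{far}) this proves the lemma.
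\end{proof}

The second lemma replaces the stability of the filter in hidden Markov models.

\begin{lemma}\label{forget}
Let $F\in L^4$ be a function of $(X_k,\omega_k)_{k\le0}$. Fix an integer $k_0$ and put $F_j=\EE[F|Z_k,\ k_0<k\le j]$. Then
\[
\|F_n-F_l\|_2\le\delta(l)\|F\|_4,\qquad n\ge l\ge1 .
\]
\end{lemma}

\begin{proof}
Suppose first that $|F|\le1$, and take versions of the $F_j$ bounded by $1$. Let $K=\lfloor\sqrt l\rfloor$. Martingale increments are orthogonal, so some $i\in\{0,K,\dots,(K-1)K\}$ satisfies $\|F_{i+K}-F_i\|_2^2\le1/K$. Put $\chi=(F-F_i)(F_n-F_i)$. Then
\[
\EE\chi=\|F_n-F_i\|_2^2\ge\|F_n-F_l\|_2^2 .
\]
Let $i<j\le i+K$. Under $P^{(j)}$, integrating out the variables after $j$ turns $F_n-F_i$ into a function $G_j$ of $(Z_k)_{k_0<k\le j}$, with $|G_j|\le2$. So
\[
\EE^{(j)}\chi=\EE[(F-F_i)G_j]=\EE[(F_j-F_i)G_j]\le2K^{-1/2}.
\]
Lemma \ref{cut}, shifted by $i$, now gives $\|F_n-F_l\|_2\le\delta(l)$.

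For general $F$, truncation at the level $t\|F\|_4$ gives the bound $(t\delta(l)+1/t)\|F\|_4$. Take $t=\delta(l)^{-1/2}$.
\end{proof}

The third lemma says that the exact score is close to a sum of block scores.

\begin{lemma}\label{add}
Divide $[1,N]$ into consecutive intervals $A_j$ of length $L$, the last one possibly shorter. Put $T_{N,L}=N^{-1/2}\sum_jS_{A_j}$. Then
\[
\epsilon_L:=\sup_{N}\ \sup_{\theta\in\Theta}\ \|N^{-1/2}S_N-T_{N,L}\|_2\longrightarrow0\qquad\hbox{as }L\to\infty .
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Localization.} Fix $\epsilon>0$. We claim that there is an integer $d$ with the following property. For each $\theta\in\Theta$ there is a centered vector-valued polynomial $g$ of degree at most $d$ in $(\xi_i,\omega_i)_{|i|\le d}$, whose shifts $g_k$ satisfy
\begin{equation}\label{loc}
\Big\|\sum_{k\in A}({\bf U}_k-g_k)\Big\|_2\le\epsilon\sqrt{|A|}\quad\hbox{for all finite }A.
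\end{equation}

Orthonormalize $(\xi_0,W_0,\omega_0)$ and view $U_0$ as a function of three standard normal variables. It depends continuously on $\theta$ in $L^2$, since translations and dilations of the bounded function $\psi$ are continuous in measure. Its chaos expansion therefore converges uniformly on $\Theta$. By Lemma \ref{meyer} and Step 4 in the proof of Lemma \ref{key}, we may discard all orders above a fixed one.

What remains of ${\bf U}_k$ has kernels made of boundedly many words, with bounded coefficients. The one-letter words $\xi_k$ and $\omega_k$ are already local. Every other word contains one of the Bessel factors $\xi_k$, $\omega_k$, $\dot\xi_k$, $W_k^{\otimes M}$ and at least one further letter.

Replace the further letters by their projections on $\HH_{[k-d_1,k+d_1]}$. The projection errors tend to $0$ as $d_1\to\infty$, uniformly on $\Theta$ by Dini's theorem. By (\ref{tensor}), the cost in (\ref{loc}) is small for large $d_1$. Each new letter is itself Bessel, with a bound depending on $d_1$. We may therefore use (\ref{tensor}) again to replace the letters of the first factor by their projections on a much larger window. This proves the claim.

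By (\ref{score}), (\ref{loc}) and hypercontractivity, $\|\sum_Ag_k\|_4\le C_d\sqrt{|A|}$. Put $\Pi_A=\EE[\sum_Ag_k|Z_A]$.

\emph{Step 2. Two adjacent intervals.} Let $A$ and $B$ be adjacent intervals of length at most $n$, with $A$ on the left. Put $l=\lceil\sqrt n\rceil$ and translate so that $A$ ends at $l$. Lemma \ref{forget} applies to the sum of the $g_k$ over $k\in A$, $k\le-d$. At most $l+d$ terms remain. Hence
\[
\Big\|\EE\Big[\sum_Ag_k\,\Big|\,Z_{A\cup B}\Big]-\Pi_A\Big\|_2\le C_d\big(\delta(l)\sqrt n+\sqrt{l+d}\big).
\]
Time reversal gives the same bound for $B$. Thus
\begin{equation}\label{merge}
\|\Pi_{A\cup B}-\Pi_A-\Pi_B\|_2\le C_d\sqrt n\,\delta(n).
\end{equation}

\emph{Step 3. All scales.} Merge the intervals $A_j$ in pairs from the left, then merge the resulting intervals in pairs, and so on. At stage $i\ge0$ there are at most $N/(2^iL)$ merges, of intervals of length at most $2^iL$. The errors in (\ref{merge}) at one stage are centered functions of disjoint blocks. By (B2) and Lemma \ref{meyer},
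\[
\Big\|\Pi_{[1,N]}-\sum_j\Pi_{A_j}\Big\|_2\le C_d\sqrt N\sum_{i\ge0}\delta(2^iL).
\]
Also $\|S_A-\Pi_A\|_2\le\epsilon\sqrt{|A|}$ by (\ref{score}) and (\ref{loc}). Using (B2) once more, we get $\|\sum_j(S_{A_j}-\Pi_{A_j})\|_2\le C\epsilon\sqrt N$, where $C$ does not depend on $d$ or $L$. So $\limsup_L\epsilon_L\le C\epsilon$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first record some facts about a fixed finite set $A$. For every $p$, the Gaussian likelihood ratio is continuously differentiable in $L^p(P_\theta)$ near $\theta$. So is its conditional expectation $p_{A,\vartheta}/p_{A,\theta}$. By Jensen's inequality, all moments of $S_A(\vartheta)$ under $P_\vartheta$ are locally bounded. Uniform integrability then shows that each $I_m$ is continuous and that, for an interval $A$ and $\vartheta\to\theta$,
\begin{equation}\label{smooth}
\begin{split}
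&\EE_\vartheta|S_A(\vartheta)-S_A(\theta)|^2\to0,\\
&\EE_\vartheta S_A(\theta)=I_{|A|}(\theta)(\vartheta-\theta)+o(|\vartheta-\theta|).
\end{split}
\end{equation}

\emph{The information.} Put $J_L=I_L/L$. Since $\EE[S_NS_{A_j}']=I_{|A_j|}$, Lemma \ref{add} and Theorem \ref{rough} give
\[
\limsup_{N\to\infty}\ \sup_\Theta|J_N-J_L|\le C\epsilon_L .
\]
So $J_N$ converges uniformly to a continuous $J$. By Theorem \ref{rough}, $J\ge cI_m/m$ for every $m$. These two facts prove the assertion on nonsingularity.

\emph{The score.} For fixed $L$, the Gaussian vectors $(\xi_k,\omega_k)_{k\in((j-1)L,jL]}$ form a stationary sequence in $j$ with absolutely summable covariances. For such a sequence, normalized sums of any centered square integrable function are asymptotically normal, with convergent variances \cite[Theorem 4]{arcones}. This applies to $T_{N,L}$. Letting $L\to\infty$ in Lemma \ref{add}, we get $\Delta_N\to\mathcal N(0,J)$ in law.

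\emph{The expansion.} Fix $u$, and put $\theta_t=\theta+tu/\sqrt N$ for $0\le t\le1$. Write $T=T_{N,L}(\theta)$ and $J_L=J_L(\theta)$. Under $P_{\theta_t}$, the variance of $T_{N,L}(\theta_t)-T$ tends to $0$, by (B2), Lemma \ref{meyer} and (\ref{smooth}). Its mean tends to $-tJ_Lu$, by (\ref{smooth}). Both limits are uniform in $t$. Lemma \ref{add}, applied at $\theta_t$, therefore gives
\begin{equation}\label{path}
\limsup_{N\to\infty}\ \sup_{0\le t\le1}\EE_{\theta_t}\big|N^{-1/2}S_N(\theta_t)-T+tJ_Lu\big|\le\epsilon_L .
\end{equation}
Define $q_t=p_{N,\theta_t}\exp(-tu'T+t^2u'J_Lu/2)$. Then $\partial_t\log q_t$ is $u'$ times the vector in (\ref{path}). On $\{|T|\le R\}$ we have $q_t\le C_{R,u}\,p_{N,\theta_t}$. Integrating $|\partial_tq_t|$ over this set and over $t$, we obtain
\[
\limsup_{N\to\infty}\EE_\theta\Big[\big|\Lambda_N(u)e^{-u'T+u'J_Lu/2}-1\big|\,1_{\{|T|\le R\}}\Big]\le C_{R,u}\,\epsilon_L .
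\]
Moreover $P_\theta(|T|>R)\le C/R^2$, $\|T-\Delta_N\|_2\le\epsilon_L$ and $J_L\to J$. Letting first $L$ and then $R$ tend to infinity proves (\ref{lan}). Under (I), (\ref{eff}) follows.
\end{proof}

\sect{Examples}
Each channel below is lossy, and is informative at every $\theta$. So (\ref{law}) holds for each of them.

\emph{Phases.} Let $\Phi(x,y)=x\bmod1$. This is the same as observing the complex geometric fractional Brownian motion $e^{2\pi iY_t}$ at $t=1,\dots,N$. We have
\[
\EE e^{2\pi iZ_1}=e^{2\pi i\mu-2\pi^2\sigma^2},\qquad \big|\EE e^{2\pi i(Z_1+Z_2)}\big|=e^{-2\pi^2\sigma^24^H}.
\]
Hence (I) holds for all three parameters if the drift lies in an interval of length less than $1$. A continuous record of the phase determines $Y$, and so allows the rate $N^{H-1}$. For $H<1/2$, a discrete record allows only $N^{-1/2}$, however small the fixed step or the noise level. The last assertion of Theorem \ref{rough} says that the phases then explain a vanishing fraction of the variance of $Y_N$, for every $\sigma$. A related invisibility of the integers was proved in \cite{garban} for the discrete Gaussian chain at high temperature.

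\emph{Signs.} Let $\Phi(x,y)=1_{\{x>0\}}$, with $\sigma$ known. The probability $P(Z_1=1)$ does not involve $H$ and has positive derivative in $\mu$. The probability $P(Z_1=Z_2=1)$ has positive derivative in $H$. So (I) holds. At $\mu=0$, the limiting fraction of drift information kept by one bit per increment is $0$, $2/\pi$ or $1$, according as $H<1/2$, $H=1/2$ or $H>1/2$.

\emph{Censoring and erasures.} Let $\Phi(x,y)=\max(-R,\min(x,R))$ with $R>0$, or let each increment be erased independently with a known probability in $(0,1)$. In both cases the law of $(Z_1,Z_2)$ determines the Gaussian density of $(X_1,X_2)$ on an open set. On that set the three Gaussian scores are linearly independent polynomials. So (I) holds for all three parameters. For $H<1/2$ the optimal rate for the drift is $N^{-1/2}$, however high the cap and however rare the erasures.

The results require the channel to act on the increments. If the levels $Y_k$ are rounded instead, the last observation divided by $N$ still has error of order $N^{H-1}$. We have not treated the joint estimation of $(\mu,\sigma,H)$ for $H\ge1/2$.

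\end{document}
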